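\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newenvironment{pf}[1]{\par\medskip\noindent{\em Proof#1.\ \ }\ignorespaces}%
{\nobreak\hfill$\Box$\par\medskip}

\begin{document}
\title{A Short Proof of H\"older Sub-Regularity for Bang-Bang Affine Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of H\"older Sub-Regularity}
\institute{}
\maketitle

\begin{abstract}
A theorem of Dom\'inguez Corella and Veliov concerns control-affine problems with a compact
polyhedral control set. Under two growth conditions of order $\nu\ge1$, it gives strong H\"older
sub-regularity of the optimality map, with exponent $1/\nu^2$, in a metric that records where two
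controls differ. We give a shorter, self-contained proof, in which the analysis of the bang-bang
structure is replaced by the connectedness of a segment. If the switching function is discontinuous,
its zeros are understood to include limiting zeros. This covers every case in which the original
argument is valid, and with ordinary zeros alone the estimate can fail. An example with data
measurable in time shows that the exponent $1/\nu^2$ is optimal under these assumptions.
\end{abstract}

%################################################################
\section{Introduction}

We study the problem
\begin{equation}\label{Eobj}
 \min_{u\in\U}\Big\{l(x(T))+\int_0^T g(t,x(t),u(t))\dd t\Big\}
\end{equation}
under the constraint
\begin{equation}\label{Estate}
 \dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0 .
\end{equation}
The horizon $T>0$ and the point $x_0\in\R^n$ are given, and $\U$ consists of the measurable
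functions from $[0,T]$ to a set $U\subset\R^m$. The control enters affinely:
\[
 f(t,x,u)=a(t,x)+B(t,x)u\in\R^n,\qquad g(t,x,u)=w(t,x)+\langle s(t,x),u\rangle\in\R .
\]

\begin{assumption}\label{A1}
The control set $U$ is a non-empty compact convex polyhedron. The functions $f$, $g$, $l$ are
measurable in $t$, bounded on bounded sets, and differentiable in $x$. Together with their
derivatives in $x$, they satisfy a Lipschitz condition in $x$ with a constant independent of
$(t,u)\in[0,T]\times U$.
\end{assumption}

Let $H(t,x,p,u):=g(t,x,u)+\langle p,f(t,x,u)\rangle$; its gradient $\nabla_uH=B^\top p+s$ does not
depend on $u$. Pontryagin's conditions for (\ref{Eobj})--(\ref{Estate}) read $0\in\Phi(x,p,u)$, with
the {\em optimality map}
\begin{equation}\label{EPhi}
 \Phi(x,p,u):=\begin{pmatrix}
 -\dot x+f(\cdot,x,u)\\
 x(0)-x_0\\
 \dot p+\nabla_xH(\cdot,x,p,u)\\
 p(T)-\nabla l(x(T))\\
 \nabla_uH(\cdot,x,p)+N_\U(u)
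 \end{pmatrix}.
\end{equation}
Here $N_\U(u)\subset L^\infty$ is the normal cone to $\U$ at $u\in\U$. Thus $-\sigma\in N_\U(u)$ means
that $u(t)$ minimizes $\langle\sigma(t),\cdot\rangle$ on $U$ for a.e.\ $t$.

\begin{definition}\label{D1}
A set-valued map $\Phi$ between metric spaces $(\Y,d_\Y)$ and $(\Z,d_\Z)$ is H\"older strongly
metrically sub-regular (HSMs-R) at $\hat y$ for $\hat z\in\Phi(\hat y)$, with exponent $\theta>0$,
if for some $\kappa>0$ the inequality
\[
 d_\Y(y,\hat y)\le\kappa\, d_\Z(z,\hat z)^\theta
\]
holds for all $(y,z)$ in a neighborhood of $(\hat y,\hat z)$ with $z\in\Phi(y)$.
\end{definition}

For this property and its use in error estimates see \cite{CDK} and the survey \cite{JOV}.
Osmolovskii and Veliov \cite{OV} gave sufficient conditions for it in affine problems, with
$\theta=1$ and the $L^1$-distance between controls. Dom\'inguez Corella and Veliov
\cite[Theorem~1]{DV} treated the H\"older case in a stronger metric $d^*$, recalled below.

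The proof in \cite{DV} begins with a short $L^1$-estimate and passes to $d^*$ through three lemmas.
The first, taken from \cite[Proposition~4.1]{OV}, says that the reference control takes its values at
vertices of $U$. The second bounds the switching function from below. The third shows that its signs
along the edges issuing from the optimal vertex survive a perturbation, and deduces that this vertex
remains the only minimizer on $U$. The related result \cite[Theorem~4.2]{ADV} on model predictive
control quotes the third lemma. We know of no other proof.

This note contributes the following.

(i) We keep the $L^1$-estimate of \cite{DV} and simplify the passage to $d^*$. At a time when two
controls differ, we join their switching vectors by a segment. By connectedness, some point of the
segment is orthogonal to an edge of $U$, and this places the time near a zero of the switching
function. The bang-bang lemma, the adjacency of vertices and the tracking of signs are not needed. Of
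the second lemma only a one-sentence compactness argument remains. Zeros of a discontinuous
switching function require a convention, which is discussed in Remark~\ref{R1}.

(ii) We show that the exponent in the theorem cannot be increased under its assumptions.

The geometric ideas in (i) are classical. Moving a linear objective along a segment is the device of
parametric linear programming \cite{GS}. That a non-unique minimizer forces orthogonality to an edge
is used in \cite[Chapter~III]{PBGM}. Lemma~\ref{L1} below is a quantitative form of the known fact that
the hyperplanes orthogonal to the edges of a polytope refine its normal fan, see e.g.\ \cite{OR}.

%################################################################
\section{The main result}

Fix a solution $\hat y=(\hat x,\hat p,\hat u)$ of $0\in\Phi(y)$. For $u\in\U$, let $(x,p)$ make the
first four rows of (\ref{EPhi}) vanish, and define the {\em switching function}
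\[
 \sigma[u]:=\nabla_uH(\cdot,x,p),\qquad \hat\sigma:=\sigma[\hat u].
\]

\begin{assumption}\label{A2}
For some $\gamma_0,\alpha_0>0$ and $\nu\ge1$, every $u\in\U$ with $\|u-\hat u\|_1\le\alpha_0$ satisfies
\[
 \int_0^T\langle\sigma[u](t),u(t)-\hat u(t)\rangle\dd t\ge\gamma_0\|u-\hat u\|_1^{\nu+1}.
\]
\end{assumption}

Let $V$ be the vertex set of $U$ and $E$ the finite set of unit vectors parallel to its edges. For
$e\in E$ put $\hat\sigma_e:=\langle\hat\sigma,e\rangle$. We call $t_0\in[0,T]$ a {\em zero} of
$\hat\sigma_e$ if $|\hat\sigma_e|$ has infimum $0$ on every neighborhood of $t_0$ in $[0,T]$. When
$\hat\sigma$ is continuous, for instance when $B$ and $s$ are, this just means $\hat\sigma_e(t_0)=0$.

\begin{assumption}\label{A3}
With the same $\nu$ and some $\tau,\mu>0$, for each $e\in E$ and each zero $t_0$ of $\hat\sigma_e$,
\[
 |\hat\sigma_e(t)|\ge\mu|t-t_0|^\nu\qquad\text{whenever } t\in[0,T],\ |t-t_0|\le\tau .
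\]
\end{assumption}

Distinct zeros of $\hat\sigma_e$ are then at least $\tau$ apart, so the set $Z$ of all zeros of the
functions $\hat\sigma_e$, $e\in E$, is finite. If $Z\ne\emptyset$, the metric of \cite{DV} on $\U$ is
\[
 d^*(u_1,u_2):=\inf\{\e>0:\ u_1=u_2\ \text{ a.e.\ outside } Z+[-\e,\e]\}.
\]
If $Z=\emptyset$, it equals $0$ when $u_1=u_2$ a.e., and $T$ otherwise. We regard $\Phi$ as a map from
$\Y:=W^{1,1}\times W^{1,1}\times\U$ to $\Z:=L^1\times\R^n\times L^1\times\R^n\times L^\infty$, with
\begin{align*}
 d_\Y(y_1,y_2)&:=\|x_1-x_2\|_{1,1}+\|p_1-p_2\|_{1,1}+d^*(u_1,u_2), & y_i&=(x_i,p_i,u_i),\\
 \|z\|&:=\|\xi\|_1+|\eta|+\|\pi\|_1+|\zeta|+\|\rho\|_\infty, & z&=(\xi,\eta,\pi,\zeta,\rho).
\end{align*}

The next statement is \cite[Theorem~1]{DV}. (We follow the numbering of the arXiv version, where the
displayed exponent $-\nu^2$ is a misprint for $1/\nu^2$.)

\begin{theorem}\label{T1}
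Under Assumptions \ref{A1}--\ref{A3} there are $b,\kappa>0$ such that
\begin{equation}\label{Emain}
 d_\Y(y,\hat y)\le\kappa\|z\|^{1/\nu^2}
\end{equation}
for all $y=(x,p,u)\in\Y$ and $z\in\Phi(y)$ with $\|u-\hat u\|_1\le\alpha_0$ and $\|z\|\le b$.
Consequently, $\Phi$ is HSMs-R at $\hat y$ for zero with exponent $1/\nu^2$.
\end{theorem}

\begin{remark}\label{R1}
In \cite{DV}, Assumption~\ref{A3} and $d^*$ are written with ordinary zeros, which form a finite set
$Z_0$, and $\hat\sigma$ is not assumed continuous. Read in that way, (\ref{Emain}) can fail. Take
$T=1$, $U=[0,1]$, $f=0$, $l=w=0$, and $s(t)=t$ for $t>0$, $s(0)=1$. Then $\hat u=0$ and
$\sigma[u]=s$ for all $u$. Assumption~\ref{A2} holds with $\nu=1$, $\gamma_0=1/2$, and
$Z_0=\emptyset$. The indicator function of $[0,\e]$ solves the system perturbed by $\rho\equiv\e$, yet
its distance from $\hat u$ would be $1$ for every $\e\in(0,1)$.

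Our convention loses no case in which the proof in \cite{DV} is valid. That proof rests on its
Lemma~2, which amounts to $|\hat\sigma_e(t)|\ge\kappa_0\,\mathrm{dist}(t,Z_0)^\nu$ for all $t$ and $e$,
with $\kappa_0>0$ and $\mathrm{dist}(t,\emptyset):=T$. Whenever this bound is true, $Z=Z_0$ and
Assumption~\ref{A3} holds in our sense, with $\mu=\kappa_0$ and $\tau$ small.
\end{remark}

%################################################################
\section{Proof of the theorem}

About $U$ we use only the following: the minimizers of a linear function on $U$ form a face, this face
contains a vertex, and it contains an edge unless it is a single point.

\begin{lemma}\label{L1}
Let $v$ and $v'$ minimize $\langle q,\cdot\rangle$ and $\langle q',\cdot\rangle$ on $U$, respectively.
If $v\ne v'$, then $|\langle q,e\rangle|\le|q-q'|$ for some $e\in E$.
\end{lemma}

\begin{pf}{}
To each point of $V\cup\{v,v'\}$ assign the set of those $\bar q$ in the segment $[q,q']$ for which
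this point minimizes $\langle\bar q,\cdot\rangle$ on $U$. These finitely many closed sets cover the
segment, and the ones assigned to $v$ and $v'$ are non-empty. A segment is connected, so two of the
sets share a point $\bar q$. Having two minimizers, $\langle\bar q,\cdot\rangle$ is constant on an edge.
For its direction $e\in E$ we get $|\langle q,e\rangle|=|\langle q-\bar q,e\rangle|\le|q-q'|$.
\end{pf}

\begin{pf}{ of Theorem \ref{T1}}
{\em Step 1: Gr\"onwall's inequality.}
For $u\in\U$ and $\|z\|\le1$, the first four rows of $z\in\Phi(x,p,u)$ determine $x$ and then $p$. Put
$\sigma:=\nabla_uH(\cdot,x,p)-\rho$, which is $\sigma[u]$ if $z=0$. Switching functions are only paired
with vectors in $L:=\mathrm{span}(U-U)$, so we identify them with their orthogonal projections
on~$L$.

Since $f$ grows at most linearly in $x$, and $\nabla_xH$ in $p$, all such $x$ and $p$ are uniformly
bounded. On bounded subsets of $\R^n\times\R^n\times U$, the functions $f$, $\nabla_xH$, $\nabla_uH$
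are Lipschitz in $(x,p,u)$, uniformly in $t$. This follows from Assumption~\ref{A1}, because the slope
along $L$ of an affine function is at most a constant times its maximal modulus on $U$. Hence the
differences arising from two pairs $(u,z)$ satisfy, with a constant $K$,
\begin{align*}
 |\Delta\dot x|&\le K(|\Delta x|+|\Delta u|)+|\Delta\xi|, & |\Delta x(0)|&=|\Delta\eta|,\\
 |\Delta\dot p|&\le K(|\Delta x|+|\Delta p|+|\Delta u|)+|\Delta\pi|, &
 |\Delta p(T)|&\le K|\Delta x(T)|+|\Delta\zeta| .
\end{align*}
Gr\"onwall's inequality, forward for $x$ and backward for $p$, gives a constant $c$ with
\begin{equation}\label{ELip}
 \|\Delta x\|_{1,1}+\|\Delta p\|_{1,1}+\|\Delta\sigma\|_\infty\le c\,(\|\Delta u\|_1+\|\Delta z\|).
\end{equation}

\smallskip\noindent{\em Step 2: the $L^1$-estimate, as in \cite{DV}.}
Let $z\in\Phi(y)$, $r:=\|z\|\le1$ and $h:=\|u-\hat u\|_1\le\alpha_0$. By the fifth row of (\ref{EPhi}),
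$u(t)$ minimizes $\langle\sigma(t),\cdot\rangle$ on $U$, so $\langle\sigma,u-\hat u\rangle\le0$ a.e.
Assumption~\ref{A2} and (\ref{ELip}) for the pairs $(u,0)$, $(u,z)$ give
\[
 \gamma_0h^{\nu+1}\le\int_0^T\langle\sigma[u]-\sigma,u-\hat u\rangle\dd t\le c\,r\,h .
\]
Thus $h\le(cr/\gamma_0)^{1/\nu}$. With $C:=c+c\,(c/\gamma_0)^{1/\nu}$, inequality (\ref{ELip}) for
$(u,z)$, $(\hat u,0)$ yields
\begin{equation}\label{EL1}
 \|x-\hat x\|_{1,1}+\|p-\hat p\|_{1,1}+\|\sigma-\hat\sigma\|_\infty\le Cr^{1/\nu}.
\end{equation}

\smallskip\noindent{\em Step 3: where the controls differ.}
For each of the finitely many $e\in E$, the times at distance at least $\tau$ from every zero of
$\hat\sigma_e$ form a compact set without zeros, so $|\hat\sigma_e|\ge\delta$ on it, with a common
$\delta>0$. Choose $b\in(0,1]$ with $Cb^{1/\nu}<\delta$, and let $r\le b$.

For a.e.\ $t$ with $u(t)\ne\hat u(t)$, Lemma~\ref{L1} with $q=\hat\sigma(t)$, $q'=\sigma(t)$ and
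(\ref{EL1}) give $e\in E$ with $|\hat\sigma_e(t)|\le Cr^{1/\nu}<\delta$. So $t$ lies within $\tau$ of a
zero $t_0\in Z$ of $\hat\sigma_e$, and by Assumption~\ref{A3}
\[
 \mu|t-t_0|^\nu\le|\hat\sigma_e(t)|\le Cr^{1/\nu}.
\]
Therefore $d^*(u,\hat u)\le(C/\mu)^{1/\nu}r^{1/\nu^2}$. (If $Z=\emptyset$, there is no such $t_0$, so
$u=\hat u$ a.e.) Together with (\ref{EL1}) this proves (\ref{Emain}), with $\kappa:=C+(C/\mu)^{1/\nu}$.

The last claim follows because $\|u-\hat u\|_1\le(2|Z|+1)\,\mathrm{diam}(U)\,d^*(u,\hat u)$.
\end{pf}

%################################################################
\section{An example}

Steps 2 and 3 each take a $\nu$-th root. The following example, which is not needed for
Theorem~\ref{T1}, shows that both losses can occur together.

Fix $\nu\ge1$ and put $\omega:=4^{-\nu}/(8(\nu+1))$, $\lambda:=2^{-\nu^2-1}\omega$, $d_j:=2^{-j}$, and
\[
 A:=\bigcup_{j\ge1}\big[\,d_j-\lambda d_j^{\nu^2},\,d_j\,\big].
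\]
The $j$-th interval meets $[0,d]$ only if $d_j\le2d$. Summing a geometric series, we get
\begin{equation}\label{Ethin}
 \mathrm{meas}\,(A\cap[0,d])\le\omega d^{\nu^2}\qquad\text{for all } d\ge0 .
\end{equation}
With $\chi_A$ the indicator function of $A$, consider the problem
\[
 \min\int_0^1\big(t^\nu-\chi_A(t)x(t)\big)u(t)\dd t,\qquad \dot x=u,\quad x(0)=0,\quad u(t)\in[0,1].
\]
Assumption~\ref{A1} holds, and
\[
 \sigma[u](t)=t^\nu-\chi_A(t)x(t)+p(t),\qquad p(t)=-\int_t^1\chi_A(t')u(t')\dd t' .
\]
The triple $\hat y=(0,0,0)$ solves the optimality system, with the continuous switching function
$\hat\sigma(t)=t^\nu$. So $Z=\{0\}$, and Assumption~\ref{A3} holds with $\mu=\tau=1$.

To check Assumption~\ref{A2}, let $u\in\U$ and $h:=\|u\|_1$. Then $0\le x(t)\le\min\{t,h\}$, whence
$\int_0^1t^\nu u\dd t\ge\int_0^1x^\nu\dot x\dd t=h^{\nu+1}/(\nu+1)$. The function
$(t^\nu/2-2\chi_Ax)u$ is at least $-2h$, and it is non-negative outside $A\cap[0,(4h)^{1/\nu}]$.
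Fubini's theorem and (\ref{Ethin}) give
\[
 \int_0^1\sigma[u]\,u\dd t=\int_0^1(t^\nu-2\chi_Ax)u\dd t
 \ge\frac{h^{\nu+1}}{2(\nu+1)}-2h\,\omega(4h)^\nu=\frac{h^{\nu+1}}{4(\nu+1)} .
\]

Now take $d=d_j$ and $\e:=d^\nu\le d$, and let $u$ be the indicator function of
$S:=[0,\e]\cup(A\cap[0,d])$. By (\ref{Ethin}), the corresponding $x$ and $p$ satisfy
\[
 -\omega\e^\nu\le p\le0\ \text{ on }[0,1],\qquad \e\le x\le\e+\omega\e^\nu\ \text{ on }[\e,1].
\]
Hence $\sigma[u]\le\e^\nu$ on $[0,\e]$, and $\sigma[u]\le d^\nu-\e=0$ on the rest of $S$. At a time
$t\notin S$, either $t\notin A$ or $t^\nu>\e$, and in both cases
$\sigma[u](t)\ge-2\omega\e^\nu\ge-\e^\nu$. Set $\rho:=\e^\nu$ on $S$ and $\rho:=-\e^\nu$ elsewhere.
Then $\sigma[u]-\rho$ is non-positive where $u=1$ and non-negative where $u=0$. So
$z:=(0,0,0,0,\rho)$ belongs to $\Phi(y)$ for $y:=(x,p,u)$, and
\[
 d_\Y(y,\hat y)\ge d^*(u,\hat u)=d=\|z\|^{1/\nu^2}.
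\]
As $j\to\infty$, we have $y\to\hat y$ in $\Y$ and $z\to0$. Thus $\Phi$ is not HSMs-R at $\hat y$ for zero
with any exponent larger than $1/\nu^2$. The example uses a coefficient that is discontinuous in time,
as Assumption~\ref{A1} permits; we make no claim of sharpness for smooth data.

%################################################################
\begin{thebibliography}{9}

\bibitem{ADV}
Angelov, G., Dom\'inguez Corella, A., Veliov, V.M.: On the accuracy of the model predictive control
method. SIAM J. Control Optim. \textbf{60} (2022). arXiv:2511.11098

\bibitem{CDK}
Cibulka, R., Dontchev, A.L., Kruger, A.Y.: Strong metric subregularity of mappings in variational
analysis and optimization. J. Math. Anal. Appl. \textbf{457}, 1247--1282 (2018)

\bibitem{DV}
Dom\'inguez Corella, A., Veliov, V.M.: H\"older regularity in bang-bang type affine optimal control
problems. In: Large-Scale Scientific Computing. LNCS, vol.~13127, pp.~306--313. Springer, Cham (2022).
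arXiv:2511.14459

\bibitem{GS}
Gass, S., Saaty, T.: The computational algorithm for the parametric objective function.
Naval Res. Logist. Quart. \textbf{2}, 39--45 (1955)

\bibitem{JOV}
Jork, N.A., Osmolovskii, N.P., Veliov, V.M.: Strong metric (sub)regularity in optimal control.
arXiv:2409.19452 (2024)

\bibitem{OR}
Onn, S., Rothblum, U.G.: Convex combinatorial optimization. Discrete Comput. Geom. \textbf{32},
549--566 (2004)

\bibitem{OV}
Osmolovskii, N.P., Veliov, V.M.: Metric sub-regularity in optimal control of affine problems with free
end state. ESAIM Control Optim. Calc. Var. \textbf{26}, Paper No.~47 (2020)

\bibitem{PBGM}
Pontryagin, L.S., Boltyanskii, V.G., Gamkrelidze, R.V., Mishchenko, E.F.: The Mathematical Theory of
Optimal Processes. Interscience, New York (1962)

\end{thebibliography}
\end{document}
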